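\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Control of Convex Storage Networks within Any Fraction\\ of the Lyapunov Bound:\\ I.I.D.\ Disturbances and No Self-Discharge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lyapunov optimization operates a network of energy storages by solving one deterministic program per period. Its sub-optimality bound is of order $1/r$ per bus, where $r$ is the ratio of storage capacity to ramp limit. For general networks, the known methods that improve on this bound have work guarantees exponential in the number of buses or in $r$.

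This paper shows that neither exponential is needed. We consider arbitrary DC networks with convex costs, i.i.d.\ disturbances, no self-discharge, and capacity-to-ramp ratios within a fixed factor of each other. For every $\varepsilon>0$ we give a feasible online algorithm whose expected average cost exceeds the true optimum by at most $\varepsilon$ times the Lyapunov bound. It is not told the disturbance law. In each period it solves convex programs of polynomial size, and their number depends on neither the network size nor $r$. Sub-optimality $o(1/r)$ per bus is therefore attainable with work polynomial in the network size and $r$. The main step shows that perfect forecasts of blocks of $o(r^2)$ periods are worth only $o(1/r)$ per bus, uniformly over such networks. The dependence of the work on $\varepsilon$ is doubly exponential, so the result is theoretical.
\end{abstract}

\section{Introduction}
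Storages connected by a grid can absorb much of the fluctuation of wind and solar generation. Their operator has to act before future imbalances and prices are known. The resulting control problem has one state variable per bus, so direct dynamic programming is out of reach for large networks.

Two families of methods avoid this difficulty. The first is Lyapunov optimization \cite{Neely,Urgaonkar}. Qin, Chow, Yang and Rajagopal \cite{QCYR} applied it to general storage networks; see also \cite{OMG,DOMG}. With i.i.d.\ disturbances and no self-discharge, their sub-optimality bound is somewhat larger than $\cB/2$, where
\begin{equation}\label{eq:B}
\cB=\sum_{v}\frac{D_vU_v^2}{S_v}.
\end{equation}
Here $S_v$ is the capacity at bus $v$, $U_v$ is the ramp limit, and $D_v$ is the range of marginal costs. The analysis compares the algorithm with a relaxation that constrains only the average charge. Faster rates are known under extra structure, such as a sharp dual optimum \cite{HuangNeely} or independent imbalances on a lattice \cite{KMTZ}. In general, however, the relaxation itself can lie a constant multiple of $\cB$ below the optimum. This already happens at an isolated bus with a zero-mean imbalance \cite{KMTZ}. A general bound of smaller order must therefore use a tighter benchmark. Recent regret bounds \cite{AsgariNeely} do not supply one, since they concern one storage and a restricted class of policies.

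The second family consists of general methods for multistage stochastic programs, which do approach the true optimum. There is a fully polynomial scheme for scalar states \cite{Halman}. For general convex costs, the guarantees of cutting-plane methods are exponential in the state dimension, and those of dynamic stochastic approximation are exponential in the number of stages \cite{LanZhou,LanShapiro}. Zhang and Jaillet \cite{ZhangJaillet} and Cetin, Chen and Goldberg \cite{CCG} run a gradient method on the space of policies and evaluate it only where needed. Their work bounds are exponential in a power of the inverse accuracy. Matching \eqref{eq:B} requires an accuracy of order $1/r$ relative to the one-period cost, where $r=\min_vS_v/U_v$, so these bounds are exponential in $r$.

This paper obtains any prescribed fraction of $\cB$ with work polynomial in both the network size and $r$. Throughout, costs are convex, disturbances are i.i.d., and there is no self-discharge. Our contributions are as follows. First, we show that perfect forecasts of blocks of $o(r^2)$ periods lower the optimal cost by only $o(\cB)$, uniformly in the network and the disturbance law. Second, we turn the proof into an online algorithm with sub-optimality at most $\varepsilon\cB$. When the ratios $S_v/U_v$ lie within a fixed factor of each other, the number of convex programs it solves per period is independent of the network size and of $r$. Third, we give an example in which the algorithm of \cite{QCYR} loses a constant multiple of $\cB$, so a sharper analysis of that algorithm could not give our bound. We do not improve the parts of \cite{QCYR} that concern self-discharge, Markov disturbances or nonconvex costs.

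Several ingredients are borrowed. Our planner is the on-the-fly method of \cite{ZhangJaillet,CCG} with composite proximal steps \cite{Duchi}. Approximation by piecewise constant policies is classical for controlled diffusions of fixed dimension \cite{Krylov}; we need a dimension-free statement and use no diffusion limit. The Hoeffding decomposition and the noise operator are standard \cite{ODonnell}. Finding a good scale from a bounded monotone quantity is in the spirit of correlation rounding \cite{RT}. What we add is the reduction of the storage problem to a number of stages that does not grow with $r$.

Section 2 sets up the problem, and Section 3 presents the algorithm and its guarantees. Section 4 contains the analysis, Section 5 the example, and Section 6 some open questions. The lemmas are proved in the appendices.

\section{Problem Formulation}
\subsection{Storage and Network Models}
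We use the model of \cite{QCYR} with storage efficiencies $\lambda_v=1$. There are $n$ buses. In period $t$ the operator observes a disturbance $\theta(t)$, which collects imbalances and prices. It then chooses storage operations $u(t)$ and line flows $f(t)$ subject to
\begin{align*}
s(t+1)&=s(t)+u(t)\in\cS=\textstyle\prod_v[S_v^{\min},S_v^{\max}],\\
u(t)&\in\cU=\textstyle\prod_v[U_v^{\min},U_v^{\max}],\qquad f(t)\in\cF .
\end{align*}
The initial level $s(1)\in\cS$ is given, $0\in\cU$, and $\cF$ is a nonempty compact convex set, such as the DC flow polytope. The period costs $g(u(t),f(t),\theta(t))$, the sum of the bus costs. Conversion losses, if any, are part of $g$. Put $S_v=S_v^{\max}-S_v^{\min}$ and $U_v=\max(U_v^{\max},-U_v^{\min})$.

\begin{assumption}\label{as}
The following conditions hold.
\begin{enumerate}
\item The $\theta(t)$ are i.i.d.\ with law $\pi$ on a compact set $\Theta$. Dependence between buses is unrestricted.
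\item The cost $g$ is continuous, and convex in $(u,f)$. Its difference quotients in $u_v$ lie in a known interval $[\underline D_v,\overline D_v]$ of length $D_v>0$.
\item $0<U_v\le S_v$ for every $v$.
\end{enumerate}
\end{assumption}

The cost of a policy is
\[
J=\limsup_{T\to\infty}\frac1T\,\E\sum_{t=1}^Tg(u(t),f(t),\theta(t)).
\]
Let $J^\star$ be its infimum over all feasible causal policies, which may be randomized and may depend on $\pi$. The bound of \cite{QCYR}, with optimized parameters, reads
\begin{equation}\label{eq:old}
J-J^\star\le\sum_v\frac{D_vU_v^2}{2\,(S_v-U_v^{\max}+U_v^{\min})}.
\end{equation}
It requires positive denominators, and its right side exceeds $\cB/2$. We write
\[
r=\min_v S_v/U_v,\qquad \kappa=r^{-1}\max_v S_v/U_v .
\]
Scaling all capacities by one factor, or shortening the period, changes $r$ but not $\kappa$.

\subsection{Normalization}
Outside the statements of the main results and Section 5, we scale the costs so that $\cB=1$, and translate the levels so that $\cS=\prod_v[-S_v/2,S_v/2]$. Define
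\[
|x|_D=\sum_vD_v|x_v|,\qquad \langle x,y\rangle=\sum_v\frac{D_v}{S_v}x_vy_v,\qquad \|x\|^2=\langle x,x\rangle,\qquad R^2=\sum_vD_vS_v .
\]
Then $\|u\|\le1$ on $\cU$, the box $\cS$ has $|\cdot|_D$-diameter $R^2$, and $r\le R\le\kappa r$. Let
\[
c(u,\theta)=\min_{f\in\cF}g(u,f,\theta)-\sum_v\tfrac12(\underline D_v+\overline D_v)u_v .
\]
The linear term does not affect long-run costs, because the partial sums of feasible operations are bounded. So we may use $c$ as the cost. It is continuous, convex in $u$, and satisfies
\begin{equation}\label{eq:lip}
|c(u,\theta)-c(u',\theta)|\le\tfrac12|u-u'|_D .
\end{equation}
Coordinatewise projection onto a box $\mathcal A$ is written $\Pi_{\mathcal A}$.

\section{Online Algorithm and Performance Guarantees}
The algorithm works in epochs of $T$ periods. In each epoch it uses a plan that is allowed to see a whole block of disturbances at once, and it imitates this plan causally, one block late.

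\paragraph{Parameters.} Fix an integer $q\ge6$ and set
\[
\eps=1/q,\qquad K=q^2,\qquad L=q^4,\qquad r_0^2=q^4K^L .
\]
If $r\ge r_0$, the block lengths are $h_0=\lfloor r^2/r_0^2\rfloor$ and $h_i=K^ih_0$ for $i\le L$, and $T$ is the least multiple of $h_L$ with $T\ge qR^2$. Note that $h_L\le\eps^4r^2$. If $r<r_0$, the only block length is $h_0=1$, and $T=\lceil qR^2\rceil$. In both cases let $N=q^8(T/h_0)^4$. Put
\[
\cS'=(1-3\eps)\cS,\qquad d(x)=|x-\Pi_{\cS'}x|_D .
\]

\begin{definition}[Plans]
For a block length $h$, let $m=T/h$ and $B_j=\{(j-1)h+1,\dots,jh\}$. An $h$-plan $u$ is a family of measurable maps $u_t:\Theta^T\to\cU$, $1\le t\le T$, such that
\begin{enumerate}
\item for $t\in B_j$, the map $u_t$ depends only on $\theta_1,\dots,\theta_{jh}$;
\item each block sum $X_j(u)=\sum_{t\in B_j}u_t$ lies in $(2h/h_0)\cS$.
\end{enumerate}
With $x_t(u)=u_1+\dots+u_t$ and $\theta\sim\pi^T$, its value is
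\[
F_h(u)=\frac1T\,\E\Big[\sum_{t=1}^T\big(c(u_t,\theta_t)+\eps\|u_t\|^2\big)+\sum_{j=1}^md(x_{jh}(u))\Big].
\]
The least value of an $h$-plan is denoted by $F_h^\star$.
\end{definition}

\paragraph{The planner.} Let $\nabla d(x)$ be the vector with coordinates $S_v\operatorname{sign}(x-\Pi_{\cS'}x)_v$. It is a subgradient of $d$ for $\langle\cdot,\cdot\rangle$, and its norm is at most $R$. Given sample paths $\omega^0,\dots,\omega^{N-1}\in\Theta^T$, define $h$-plans recursively, starting from $u^0=0$. Let
\[
G_j^k(\theta)=\sum_{j'=j}^m\nabla d\big(x_{j'h}(u^k)\big)\quad\text{evaluated at the path }(\theta_1,\dots,\theta_{jh},\omega^k_{jh+1},\dots,\omega^k_T).
\]
With $\gamma=h/(2h_0m\sqrt N)$, let $(u^{k+1}_t(\theta))_{t\in B_j}$ be the unique solution of
\begin{equation}\label{eq:block}
\begin{aligned}
\text{minimize}\quad&\sum_{t\in B_j}\big(c(y_t,\theta_t)+\eps\|y_t\|^2\big)+\langle G_j^k(\theta),X\rangle+\frac1{2\gamma}\|X-X_j(u^k)(\theta)\|^2\\
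\text{subject to}\quad&y_t\in\cU,\qquad X=\textstyle\sum_{t\in B_j}y_t\in(2h/h_0)\cS .
\end{aligned}
\end{equation}
The output is $\bar u=(u^1+\dots+u^N)/N$. It is never tabulated. Its value on a path is computed by unfolding the recursion, and entries on which the value does not depend are filled in arbitrarily.

\begin{algorithm}[htbp]
\caption{Delayed Execution of a Block Plan (case $r\ge r_0$)}\label{alg}
\begin{algorithmic}
\item[\textbf{Input:}] The sets $\cS,\cU,\cF$, the cost $g$, the bounds $\underline D_v,\overline D_v$, and $q$.
\item[\textbf{Warm-up Phase:}] For $NT+KT^2+T$ periods, leave the storages idle and record the disturbances.
\item[\textbf{Online Phase:}]
\For{each epoch}
\State Draw $h$ uniformly from $\{h_0,\dots,h_{L-1}\}$.
\State Call the last $h$ observations $\theta_1,\dots,\theta_h$, and number the periods of the epoch $h+1,\dots,h+T$.
\State Take the $NT+KT^2$ observations before $\theta_1$ as a stock of samples, each used at most once in the epoch. Use $NT$ of them as $\omega^0,\dots,\omega^{N-1}$, and let $u=\bar u$.
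\For{$j=1,\dots,m$ and $t\in B_{j+1}$}
\State Observe $\theta_t$.
\For{$K$ independent trials}
\State Copy $(\theta_1,\dots,\theta_{jh})$, replacing each entry by a stock sample independently with probability $\eps$.
\State Draw $\tau$ uniformly from $B_j$, overwrite entry $\tau$ by $\theta_t$, and evaluate $u_\tau$ on this path.
\EndFor
\State Let $\hat u_t$ be the average of the $K$ results.
\State At the current level $s$, apply $a_t=\Pi_{\cS}(s+\hat u_t)-s$ and a flow minimizing $g(a_t,\cdot,\theta_t)$ over $\cF$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

When $r<r_0$, the plan $\bar u$ has $h=1$ and is already causal. The algorithm then numbers the periods of the epoch $1,\dots,T$, sets $\hat u_t=\bar u_t(\theta_1,\dots,\theta_t)$, and applies $a_t$ as above.

\begin{theorem}[Main result]\label{thm:main}
Suppose that there is no self-discharge and that Assumption~\ref{as} holds. For every integer $q\ge6$, the algorithm is feasible on every sample path and satisfies
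\[
J\le J^\star+\frac{180}{q}\,\cB .
\]
In each period it solves at most $\exp(\kappa^9q^{9q^4})$ deterministic convex programs, each with at most $r^2$ copies of the one-period variables $(u,f)$. It keeps at most $\kappa^{10}q^{9q^4}r^4$ observations, and its warm-up lasts at most that many periods.
\end{theorem}

Taking $q=\lceil360/\varepsilon\rceil$ for $0<\varepsilon\le1$ gives at most $\varepsilon$ times the bound \eqref{eq:old}. The fraction may also tend to zero.

\begin{corollary}\label{cor}
Under the same assumptions, fix $\kappa$ and let $nr\to\infty$. Sub-optimality $O\big(\cB/(\log\log(nr))^{1/5}\big)$ is attained with $(nr)^{o(1)}$ such programs per period.
\end{corollary}

The structural fact behind the algorithm needs no bound on $\kappa$. Split time into consecutive blocks of $\ell$ periods. Let $J^\star_\ell$ be the optimal cost when all disturbances of each block are revealed at its start.

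\begin{theorem}[Value of block forecasts]\label{thm:forecast}
Suppose that there is no self-discharge and that Assumption~\ref{as} holds. If $q\ge6$ is an integer and $\ell\le q^{-2q^4-4}r^2$, then $J^\star-J_\ell^\star\le180\,\cB/q$.
\end{theorem}

\begin{remark}[Work]
We count deterministic programs, and ``polynomial'' refers to $r$, not to $\log r$. If the bus costs are maxima of finitely many affine functions and $\cF$ is a polytope, then \eqref{eq:block} is a convex quadratic program. Appendix~\ref{app:plan} shows that approximate solutions suffice.
\end{remark}

\section{Analysis}
Longer blocks give a plan more information, so $F^\star_h$ is nonincreasing along $h_0,\dots,h_L$. Its total decrease is bounded, and hence most steps from $h$ to $Kh$ gain little. At such a step, strong convexity forces a good $h$-plan to be close to the optimal $Kh$-plan. The latter treats the periods of a long block symmetrically, while the former cannot see later short blocks. As a result, neither can depend much on the other disturbances in the current long block.

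This weak dependence cannot simply be dropped, because its cumulative effect on the storage level may be large. The delayed execution reproduces that effect one block later.

\subsection{Feasibility}
The first lemma gives feasibility and bounds the effect of clipping the requests $\hat u_t$.

\begin{lemma}[Clipping]\label{lem:clip}
Let $s_0\in\cS$ and $\hat u_1,\dots,\hat u_T\in\cU$. Put $s_t=\Pi_\cS(s_{t-1}+\hat u_t)$ and $a_t=s_t-s_{t-1}$. Then $a_t\in\cU$, and for all $z_0,\dots,z_T\in\cS$,
\[
\sum_t|a_t-\hat u_t|_D\le R^2+\sum_t|z_t-z_{t-1}-\hat u_t|_D .
\]
\end{lemma}

The second says that a small share of the capacity can absorb martingale errors.

\begin{lemma}[Overflow]\label{lem:over}
Let $y_1,\dots,y_k$ be square-integrable martingale differences in $\mathbb R^n$, and let $\alpha>0$. Define their reflected sum in $\alpha\cS$ by $w_0=0$ and $w_i=\Pi_{\alpha\cS}(w_{i-1}+y_i)$. Let $o_i=w_{i-1}+y_i-w_i$ be the overflow. Then
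\begin{enumerate}
\item[(a)] $\E\sum_i|o_i|_D\le\alpha^{-1}\sum_i\E\|y_i\|^2$;
\item[(b)] if $|y_{i,v}|\le2U_v$ for all $i,v$, then $\E\sum_i|o_i|_D\le384\,k^2/(\alpha^3r^2)$.
\end{enumerate}
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:clip}.

\subsection{Performance}
We first relate the planning problems to the control problem.

\begin{lemma}[Values]\label{lem:val}
For each block length, $F_h^\star\le J^\star+9\eps$. If $r\ge r_0$, then $F^\star_{h_0}-F^\star_{h_L}\le2$.
\end{lemma}

For the next two lemmas let $r\ge r_0$, $h=h_i$ with $i<L$, and $H=Kh$. We call the blocks of length $H$ \emph{superblocks}, and write $k(t)$ for the index of the superblock containing $t$. A \emph{rule} for superblock $k$ is a measurable map $\phi_k:\Theta\to\cU$ that may also depend on the disturbances of earlier superblocks.

\begin{lemma}[Near-stationarity]\label{lem:stat}
There are rules $\phi_k$ such that every $h$-plan $u$ satisfies
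\[
\eta(u):=\frac1T\sum_{t=1}^T\E\|u_t-\phi_{k(t)}(\theta_t)\|^2\le\frac{12}{\eps}\big(F_h(u)-F_H^\star\big).
\]
\end{lemma}

\begin{lemma}[Causal execution]\label{lem:exec}
Suppose that an epoch of Algorithm~\ref{alg} is run with a fixed $h$-plan $u$. For any initial level, even one that depends on earlier observations,
\[
\frac1T\,\E\sum_{t=h+1}^{h+T}c(a_t,\theta_t)\le F_h(u)+24\eps+\frac{4\eta(u)}{\eps^2}.
\]
\end{lemma}

\begin{lemma}[Planner]\label{lem:plan}
Let $h$ be any block length, and let $\omega^0,\dots,\omega^{N-1}$ be independent with law $\pi^T$. Then $\E_\omega F_h(\bar u)\le F_h^\star+\eps^4$. Evaluating $\bar u$ on one path takes fewer than $(m+1)^N$ programs \eqref{eq:block}.
\end{lemma}

Appendix~\ref{app:val} proves Lemmas~\ref{lem:val} and~\ref{lem:stat}. Appendices~\ref{app:exec} and~\ref{app:plan} prove the other two.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
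Feasibility follows from Lemma~\ref{lem:clip}.

Let $r\ge r_0$, and condition on $h=h_i$ and on the paths $\omega^k$. These paths are independent of the rest of the stock and of $\theta_1,\dots,\theta_{T+h}$. By Lemmas~\ref{lem:stat} and~\ref{lem:exec}, the expected average cost of the epoch is at most
\[
F_{h_i}(\bar u)+24\eps+48\eps^{-3}\big(F_{h_i}(\bar u)-F^\star_{h_{i+1}}\big).
\]
Average over $\omega$ by Lemma~\ref{lem:plan}, and then over $i$. The differences $F^\star_{h_i}-F^\star_{h_{i+1}}$ telescope, so by Lemma~\ref{lem:val} their mean is at most $2/L=2\eps^4$. The expected average cost of every epoch is therefore at most
\[
J^\star+9\eps+\eps^4+24\eps+48\eps^{-3}\cdot3\eps^4\le J^\star+180\eps .
\]

Let $r<r_0$. Apply Lemma~\ref{lem:clip} with $z_t=\Pi_{\cS'}x_t(\bar u)$. The sum on its right side is at most $2\sum_td(x_t(\bar u))$. By \eqref{eq:lip}, the expected average cost of an epoch is at most $\E_\omega F_1(\bar u)+\eps/2\le J^\star+10\eps$.

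It remains to count. In both cases $T\le2q\kappa^2r^2$ and $h_0\ge r^2/(2r_0^2)$. Hence
\[
m\le T/h_0\le4\kappa^2q^{2q^4+5},\qquad N\le256\,\kappa^8q^{8q^4+28},\qquad\log(m+1)\le\kappa q^6 .
\]
A period uses at most $K(m+1)^N+1\le\exp(\kappa^9q^{9q^4})$ programs, and $h\le r^2$. The same estimates give $NT+KT^2+T\le\kappa^{10}q^{9q^4}r^4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $q=\lfloor(\log\log(nr))^{1/5}\rfloor$. Then $q^{9q^4}=(\log(nr))^{o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forecast}]
Run Algorithm~\ref{alg} with $h_0=\ell$. The cost analysis uses the choice of $h_0$ only through $h_L\le\eps^4r^2$, which still holds. Since $\ell$ divides every block length, Lemma~\ref{lem:val} holds with $J_\ell^\star$ in place of $J^\star$, as noted in its proof. The algorithm is causal, so $J^\star\le J\le J_\ell^\star+180\eps$.
\end{proof}

\section{A Single Storage Example}
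We check that the algorithm of \cite{QCYR} can lose a constant multiple of $\cB$. Take one bus with capacity $S\ge8$, $\cU=[-1,1]$ and cost $p\,|\delta-u|$. With probability $1/2$, let $(p,\delta)=(1,0)$. Otherwise the period is \emph{cheap}: $p=p_0=1/(8S)$, and $\delta=\pm1/2$ with equal probabilities. Here $D=2$ and $\cB=2/S$.

Requesting $u=\delta$ and clipping incurs a cost only in cheap periods. By Lemma~\ref{lem:over}(a), the long-run overflow is at most $\E\delta^2/S$ units of energy per period. Thus $J^\star\le1/(64S^2)$.

The algorithm of \cite{QCYR} minimizes $\tilde su+Wp|\delta-u|$, where $\tilde s$ is a shifted level and every admissible weight satisfies $W\le S/2$. In a cheap period with $|\tilde s|>1/16$, it chooses $|u|=1$ and pays at least $p_0/2$. If two consecutive cheap periods both start with $|\tilde s|\le1/16$, then $|u|\le1/8$ in the first, which costs at least $3p_0/8$. So every pair of consecutive cheap periods costs at least $3p_0/8$, and $J\ge3p_0/64$. For every admissible shift and weight,
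\[
J-J^\star\ge\frac{3}{512S}-\frac1{64S^2}\ge\frac{\cB}{512}.
\]

\section{Conclusions and Future Work}
For convex costs, i.i.d.\ disturbances, no self-discharge and bounded $\kappa$, any fixed fraction of the Lyapunov bound can be attained with work polynomial in the network size and in $r$. No statistical input is needed beyond past observations.

Several questions remain. (i) The constants are far too large for practical use. One exponential comes from the search over $q^4$ scales, and a polynomial rate in Theorem~\ref{thm:forecast} would be a step toward removing it. (ii) The work bound is exponential in a power of $\kappa$, so storages with very different durations call for another method. (iii) Self-discharge and Markov dependence both break the permutation symmetry used in Lemma~\ref{lem:stat}. (iv) Convexity is used both for uniqueness and for averaging, and we have no substitute for it.

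\appendix
\section{Proofs of the Feasibility Results}\label{app:clip}
\noindent{\bf Proof of Lemma~\ref{lem:clip}.}
In each coordinate, $a_t$ lies between $0$ and $\hat u_t$, so $a_t\in\cU$. Also, $s_t$ lies between $s_{t-1}+\hat u_t$ and $z_t$. Hence
\[
|a_t-\hat u_t|_D+|s_t-z_t|_D=|s_{t-1}+\hat u_t-z_t|_D\le|s_{t-1}-z_{t-1}|_D+|z_t-z_{t-1}-\hat u_t|_D .
\]
Sum over $t$ and use $|s_0-z_0|_D\le R^2$.\qed

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:over}.}
Fix $v$, drop it from the notation for $w,y,o$, and put $b=\alpha S_v/2$. For $p\in\{2,4\}$ let $\varphi(x)=x^p/(pb^{p-1})$ on $[-b,b]$, continued linearly with slopes $\pm1$. Then $\varphi$ is continuously differentiable, and $\varphi(w_{i-1}+y_i)=\varphi(w_i)+|o_i|$. Since $\varphi\ge0=\varphi(0)$,
\[
\E\sum_i|o_i|\le\sum_i\E\big[\varphi(w_{i-1}+y_i)-\varphi(w_{i-1})\big].
\]
The first-order Taylor terms on the right have mean zero.

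For $p=2$ we have $\varphi''\le1/b$ almost everywhere, so the $i$th summand is at most $\E y_i^2/(\alpha S_v)$. Multiplying by $D_v$ and summing gives (a).

For $p=4$ we have $\varphi''(x)\le3x^2/b^3$ almost everywhere. Projection does not increase absolute values, so $\E w_{i-1}^2\le4(i-1)U_v^2$. The $i$th summand is thus at most
\[
6U_v^2\,\E(|w_{i-1}|+2U_v)^2/b^3\le48\,iU_v^4/b^3 .
\]
The sum over $i$ is at most $384k^2U_v^4/(\alpha S_v)^3$. Part (b) follows from $\sum_vD_vU_v^4/S_v^3\le r^{-2}$.\qed

\section{Structural Properties of the Planning Problems}\label{app:val}
The $h$-plans form a nonempty, closed, bounded and convex subset of $L^2$, on which $F_h$ is continuous and strongly convex. So the minimizer exists and is unique up to null sets. If $H=Kh$, every $h$-plan $u$ is an $H$-plan, and $F_H(u)\le F_h(u)$.

We use the following facts about product measures \cite[Chapter 8]{ODonnell}. Let $E_\tau$ integrate out $\theta_\tau$. These operators are commuting orthogonal projections. Every square-integrable $y:\Theta^T\to\mathbb R^n$ is therefore the orthogonal sum of its components
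\[
y_A=\prod_{\tau\in A}(1-E_\tau)\prod_{\tau\notin A}E_\tau\,y,\qquad A\subseteq\{1,\dots,T\}.
\]
If $y$ does not depend on $\theta_\tau$, then $y_A=0$ whenever $\tau\in A$. The noise operator $\cN=\prod_\tau(1-\eps+\eps E_\tau)$ averages over resampling each entry with probability $\eps$. It multiplies $y_A$ by $(1-\eps)^{|A|}$.

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:val}.}
Let $\Phi$ be the infimum of $\E c(\phi(\theta),\theta)$ over measurable $\phi:\Theta\to\cU$ with mean zero. This is the relaxation used in \cite{QCYR}.

\emph{Lower bounds.} Any $\cU$-valued random variables $u_1,\dots,u_T$, causal or not, satisfy
\begin{equation}\label{eq:fluid}
\frac1T\sum_t\E c(u_t,\theta_t)\ge\Phi-\frac{|\E x_T(u)|_D}{2T}.
\end{equation}
Indeed, by Jensen's inequality, $\phi(\vartheta)=T^{-1}\sum_t\E[u_t\mid\theta_t=\vartheta]$ costs no more than the left side. Its mean is $\E x_T(u)/T$. In each coordinate, shrink the positive or the negative part of $\phi$ until the mean vanishes. The expected $|\cdot|_D$-size of this change is $|\E x_T(u)|_D/T$, so \eqref{eq:lip} gives \eqref{eq:fluid}.

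Letting the horizon in \eqref{eq:fluid} grow shows $J^\star\ge\Phi$. Since $|x|_D\le R^2/2+d(x)$, it also shows $F_h^\star\ge\Phi-\eps$.

\emph{A plan near $J^\star$.} Choose a feasible policy of cost less than $J^\star+\eps$. On some window $\{kT+1,\dots,(k+1)T\}$ its expected average cost is at most $J^\star+\eps$. Fix the earlier disturbances and the policy's random seed at values for which this remains true conditionally. By independence, we obtain causal maps on $\Theta^T$ that are feasible from some fixed initial level. Use them as requests from level $0$, and apply Lemma~\ref{lem:clip} with $z$ the original trajectory. This gives causal operations $u'$ with $x_t(u')\in\cS$ and expected average cost at most $J^\star+2\eps$.

\emph{A plan with spare capacity.} Choose a mean-zero $\phi$ of cost at most $\Phi+\eps$. Let $u''_t$ be the increments of the reflected sum of the $\phi(\theta_t)$ in $\frac12\cS$. They lie in $\cU$. By Lemma~\ref{lem:over}(a) and \eqref{eq:lip}, their expected average cost is at most $\Phi+\eps+1$.

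The partial sums of both $u''$ and $(1-6\eps)u'+6\eps u''$ stay in $\cS'$. Both are therefore $h$-plans for every block length, and their penalty terms $d$ vanish. The second has value at most $J^\star+9\eps$, by convexity and $\Phi\le J^\star$. The first has value at most $\Phi+1+2\eps$. Hence $F^\star_{h_0}-F^\star_{h_L}\le1+3\eps\le2$.

If we start instead from a policy with forecasts of blocks of length $\ell$, where $\ell$ divides $h$, then $u'$ is still an $h$-plan. Also $J_\ell^\star\ge\Phi$ by \eqref{eq:fluid}. So the same proof gives $F_h^\star\le J^\star_\ell+9\eps$.\qed

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:stat}.}
Let $y$ be the optimal $H$-plan, and put $\Delta=(F_h(u)-F_H^\star)/\eps$. Since $F_H(u)\le F_h(u)$, strong convexity gives
\begin{equation}\label{eq:close}
\frac1T\sum_t\E\|u_t-y_t\|^2\le\Delta .
\end{equation}

Let $\sigma$ permute the periods of one superblock and fix all others. The formula
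\[
y^\sigma_{\sigma(t)}(\theta)=y_t(\theta_{\sigma(1)},\dots,\theta_{\sigma(T)})
\]
defines an $H$-plan of the same value. This is because $\pi^T$ is permutation invariant, and the constraints and penalties couple periods only through superblock sums. By uniqueness, $y^\sigma=y$ almost surely.

It follows that the conditional expectation of $y_t$, given $\theta_t$ and the earlier superblocks, equals $\phi_k(\theta_t)$ for one rule $\phi_k$ common to all $t$ in superblock $k$. It also follows that $\rho_k=\E\|y_t-\phi_k(\theta_t)\|^2$ is the same for all these $t$. Moreover, $\rho_k$ is the sum of $\E\|(y_t)_A\|^2$ over the sets $A$ that contain a period of superblock $k$ other than $t$.

Call a period \emph{early} if it lies in the first $\lfloor K/2\rfloor$ blocks of its superblock, and \emph{late} otherwise. At least a third of the periods are early, and at least half are late. Fix an early $t$. Then $u_t$ does not depend on the late periods of its superblock. So $\E\|u_t-y_t\|^2$ is at least the sum of $\E\|(y_t)_A\|^2$ over the sets $A$ containing such a period.

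These weights are invariant under the permutations of the superblock that fix $t$. A uniformly random such permutation sends any other given period of the superblock to a late one with probability at least $1/2$. Hence $\E\|u_t-y_t\|^2\ge\rho_k/2$.

Summing over early $t$ and using \eqref{eq:close} gives $T^{-1}\sum_t\rho_{k(t)}\le6\Delta$. By the triangle inequality, $\eta(u)\le(1+\sqrt6)^2\Delta\le12\Delta$.\qed

\section{Proof of the Causal Execution Lemma}\label{app:exec}
Write $x_t=x_t(u)$ and $x_0=0$. We use the filtration in which $\theta_t$, together with the random choices and stock samples of period $t$, is revealed at time $t$. The initial level enters only through Lemma~\ref{lem:clip}, which holds pathwise.

\medskip
\noindent{\bf Step 1: cost of the requests.}
Let $t\in B_{j+1}$. Given $\tau$, the path used in a trial has law $\pi^{jh}$, and its entry $\tau$ is $\theta_t$. By convexity,
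\[
\E c(\hat u_t,\theta_t)\le\frac1h\sum_{\tau\in B_j}\E c(u_\tau,\theta_\tau).
\]
Summing over $t$ gives
\begin{equation}\label{eq:req}
\sum_{t=h+1}^{h+T}\E c(\hat u_t,\theta_t)\le\sum_{t=1}^T\E c(u_t,\theta_t).
\end{equation}

\noindent{\bf Step 2: drift and noise.}
Given $\theta_1,\dots,\theta_{jh}$ and $\theta_t=\vartheta$, a trial has mean
\[
\psi_j(\vartheta)=\frac1h\sum_{\tau\in B_j}\cN\big[u_\tau|_{\theta_\tau=\vartheta}\big].
\]
Thus $\hat u_t=\psi_j(\theta_t)+\zeta_t$, where the $\zeta_t$ are martingale differences with $\E\|\zeta_t\|^2\le1/K=\eps^2$. Put
\[
\beta_j=\int\psi_j\,d\pi=\frac1h\sum_{\tau\in B_j}\cN E_\tau u_\tau,\qquad \xi_t=\hat u_t-\beta_j\quad(t\in B_{j+1}),
\]
and let $\xi_t=0$ on $B_1$. The $\xi_t$ are martingale differences with $|\xi_{t,v}|\le2U_v$. For $1\le j\le m$ define
\[
\Xi_j=\sum_{t\in B_j}\xi_t,\qquad Y_j=\Xi_j-\sum_{\tau\in B_j}\cN(1-E_\tau)u_\tau .
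\]
The vector $Y_j$ is known at the end of block $j$. Its conditional mean at the start of that block is zero, because $E_\tau\cN(1-E_\tau)=0$. By construction,
\begin{equation}\label{eq:drift}
h\beta_j=\cN x_{jh}-\cN x_{(j-1)h}+Y_j-\Xi_j .
\end{equation}

\noindent{\bf Step 3: the $Y_j$ are small.}
Write $u_\tau=\phi_{k(\tau)}(\theta_\tau)+e_\tau$. Let $\bar\phi_k(\vartheta)=\cN[\phi_k(\vartheta)]$, where $\cN$ acts on the earlier superblocks. Define $\psi_j^e$ as $\psi_j$, with $e$ in place of $u$. A superscript $\circ$ denotes centering with respect to $\vartheta\sim\pi$.

Let $k$ and $k'$ be the superblocks containing $B_j$ and $B_{j-1}$. We have $\psi_{j-1}=\bar\phi_{k'}+\psi^e_{j-1}$, and $\cN(1-E_\tau)[\phi_k(\theta_\tau)]=(1-\eps)\bar\phi_k^\circ(\theta_\tau)$ for $\tau\in B_j$. Therefore
\[
Y_j=\sum_{t\in B_j}\big(\bar\phi_{k'}^\circ-(1-\eps)\bar\phi_k^\circ\big)(\theta_t)
+\sum_{t\in B_j}\zeta_t
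+\sum_{t\in B_j}(\psi_{j-1}^{e})^\circ(\theta_t)
-\sum_{\tau\in B_j}\cN(1-E_\tau)e_\tau .
\]
For $j=1$, read $\bar\phi_{k'}$, $\zeta_t$ and $\psi_0^e$ as zero.

The first three sums consist of martingale differences. The first has second moment at most $\eps^2h$, unless $B_j$ opens a superblock, in which case the bound is $4h$. The exception concerns a fraction $1/K=\eps^2$ of the blocks. The second sum has second moment at most $\eps^2h$. By Jensen's inequality, the third has second moment at most $\sum_{\tau\in B_{j-1}}\E\|e_\tau\|^2$.

The fourth sum is the reason for resampling. By orthogonality and the Cauchy--Schwarz inequality, its second moment equals
\begin{align*}
\sum_A(1-\eps)^{2|A|}\,\E\Big\|\sum_{\tau\in A\cap B_j}(e_\tau)_A\Big\|^2
&\le\sum_A|A|(1-\eps)^{2|A|}\sum_{\tau\in B_j}\E\|(e_\tau)_A\|^2\\
&\le\frac1\eps\sum_{\tau\in B_j}\E\|e_\tau\|^2 .
\end{align*}
Combining the four bounds gives
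\begin{equation}\label{eq:Y}
\frac1T\sum_{j=1}^m\E\|Y_j\|^2\le4\Big(6\eps^2+\frac{2\eta(u)}\eps\Big).
\end{equation}

\noindent{\bf Step 4: a comparison trajectory.}
Let $p_j=\Pi_{\cS'}(\cN x_{jh})$ and $b_j=p_j-\cN x_{jh}$, so that $p_0=b_0=0$. The function $d$ is convex, and resampling preserves $\pi^T$. Hence $\E|b_j|_D=\E d(\cN x_{jh})\le\E d(x_{jh})$.

Let $w_j$ be the reflected sum of $Y_1,\dots,Y_j$ in $\eps\cS$, with overflows $o_j$. For each block $B_j$, let $w'_{j,0},\dots,w'_{j,h}$ be the reflected sums of $(\xi_t)_{t\in B_j}$ in $\eps\cS$, started from zero, with overflows $o'_t$. For $1\le j\le m$ and $0\le i\le h$ set
\[
z_{jh+i}=\Big(1-\frac ih\Big)\big(p_{j-1}+w_{j-1}+w'_{j,h}\big)+\frac ih\big(p_j+w_j\big)+w'_{j+1,i}.
\]
The two definitions at each block boundary agree. Every $z_t$ lies in $\cS'+3\eps\cS=\cS$.

We have $w_j-w_{j-1}=Y_j-o_j$ and $w'_{j,h}=\Xi_j-\sum_{\tau\in B_j}o'_\tau$. Together with \eqref{eq:drift}, this gives, for $t\in B_{j+1}$,
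\[
z_t-z_{t-1}-\hat u_t=\frac1h\Big(b_j-b_{j-1}-o_j+\sum_{\tau\in B_j}o'_\tau\Big)-o'_t .
\]
Apply Lemma~\ref{lem:over}(a) to the $o_j$, and Lemma~\ref{lem:over}(b) to the $o'_t$ in each of the blocks $B_2,\dots,B_{m+1}$. We obtain
\[
\E\sum_{t=h+1}^{h+T}|z_t-z_{t-1}-\hat u_t|_D\le2\sum_{j=1}^m\E d(x_{jh})+\frac1\eps\sum_{j=1}^m\E\|Y_j\|^2+\frac{768\,Th}{\eps^3r^2}.
\]
Now combine Lemma~\ref{lem:clip} with \eqref{eq:lip}, \eqref{eq:req} and \eqref{eq:Y}. The expected average cost of the epoch is at most
\[
F_h(u)+\frac{R^2}{2T}+12\eps+\frac{4\eta(u)}{\eps^2}+\frac{384\,h}{\eps^3r^2}.
\]
Here $R^2/T\le\eps$. Also $h\le h_L/K\le\eps^6r^2$, so the last term is at most $384\eps^3\le11\eps$. This proves Lemma~\ref{lem:exec}.\qed

\section{Analysis of the Planner}\label{app:plan}
The solution of \eqref{eq:block} is continuous in its data, and the data for block $j$ depend measurably on $\theta_1,\dots,\theta_{jh}$ only. So every $u^k$ is an $h$-plan, and so is $\bar u$.

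For $m$-tuples of functions of $\theta$, write $(X,X')=\E_\theta\sum_j\langle X_j,X'_j\rangle$ and $[X]^2=(X,X)$. Split $TF_h=P+Q$, where $Q(u)=\E_\theta\sum_jd(x_{jh}(u))$. Let $y$ be the optimal $h$-plan. Let $X^\star$ and $X^k$ be the tuples of block sums of $y$ and $u^k$. Put $A=(h/h_0)R$ and $\Gamma=m^{3/2}R$. Then $[X^\star]^2\le mA^2$ and $[G^k]\le\Gamma$.

The optimality condition of \eqref{eq:block}, summed over blocks and averaged over $\theta$, gives
\begin{equation}\label{eq:three}
P(u^{k+1})-P(y)+(G^k,X^{k+1}-X^\star)\le\frac{[X^\star-X^k]^2-[X^\star-X^{k+1}]^2-[X^{k+1}-X^k]^2}{2\gamma}.
\end{equation}
For any two $h$-plans $u,u'$, convexity of $d$ gives
\[
Q(u)-Q(u')\le\E_\theta\sum_j\Big\langle\sum_{j'\ge j}\nabla d(x_{j'h}(u)),\,X_j(u)-X_j(u')\Big\rangle .
\]
This has two consequences. First, $Q(u^{k+1})-Q(u^k)\le\Gamma[X^{k+1}-X^k]$. Second, take $u=u^k$ and $u'=y$. The block sums $X_j$ depend only on $\theta_1,\dots,\theta_{jh}$, so the inner sum can be replaced by its conditional expectation given these entries. That conditional expectation is $\E_{\omega^k}G_j^k$, because $u^k$ does not depend on $\omega^k$. Hence
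\[
Q(u^k)-Q(y)\le\E_{\omega^k}(G^k,X^k-X^\star).
\]

Add these two bounds to \eqref{eq:three} and take expectations. With $\delta=[X^{k+1}-X^k]$, the leftover terms are at most $2\Gamma\delta-\delta^2/(2\gamma)\le2\gamma\Gamma^2$. Thus
\[
T\,\E_\omega\big(F_h(u^{k+1})-F_h^\star\big)\le\frac{\E_\omega[X^\star-X^k]^2-\E_\omega[X^\star-X^{k+1}]^2}{2\gamma}+2\gamma\Gamma^2 .
\]
Average over $k$, and use convexity of $F_h$ and $\gamma=A/(2mR\sqrt N)$. Since $R^2\le\eps T$ and $m^2h/h_0\le(T/h_0)^2$,
\[
\E_\omega F_h(\bar u)-F_h^\star\le\frac{2m^2AR}{T\sqrt N}\le\frac{2\eps\,(T/h_0)^2}{\sqrt N}=2\eps^5\le\frac{\eps^4}{3}.
\]

To evaluate $u^{k+1}$ on a path, we evaluate $u^k$ on that path and on $m$ spliced paths, and then solve $m$ programs. The number $W_k$ of programs needed for $u^k$ therefore satisfies $W_0=0$ and $W_{k+1}\le(m+1)W_k+m$. So $W_N<(m+1)^N$. The evaluation of $u^N$ also produces $u^1,\dots,u^{N-1}$ on the same path. This proves Lemma~\ref{lem:plan}.\qed

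\medskip
Finally, suppose that a deterministic solver returns feasible points of \eqref{eq:block} with objective error at most $\nu$. Each returned block sum is then within $\sqrt{2\gamma\nu}$ of the exact one. Hence \eqref{eq:three} holds with the extra term $m(\nu+2A\sqrt{2\nu/\gamma})$. An accuracy $\nu$ that is inverse polynomial in $N$ and $T$ keeps this term below $T\eps^4/2$, and the lemma is unchanged.

\end{document}
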